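# How distant in time can the observations be? Sharp small-noise thresholds for Local Linearization, linear minimum variance and ensemble filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest time between observations that a filter of Kalman type tolerates is determined in the small-noise limit. The model has additive noises of size $\varepsilon$, a signal with well-defined positive Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_u$, and a generic smooth sensor with $r\ge u$ components. A fixed number of observations is taken at intervals $\tau\log(1/\varepsilon)$, with $\tau\lambda_1<1$, and the filters start with errors of size $\varepsilon$. Let $\nu$ be the number of nonzero multi-indices $\alpha$ with $\sum_i\alpha_i(1-\tau\lambda_i)<1$. It is shown that the Local Linearization filter stays at the noise level if and only if $\nu=u$. For the linear minimum variance filter, restarted from a Gaussian law at each observation, the condition is $\nu\le r$. For its version with $q$ simulated paths, it is $\nu\le\min(r,q-1)$. A nonlinear update succeeds in the whole range. For a class of noisy automorphisms of the $d$-torus and $u<r<d$, the threshold of the optimal filter is also found: it is $r$ divided by the entropy.

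## 1. Introduction

Recovering the state of a nonlinear system from partial and noisy measurements becomes harder as the measurements are spaced further apart. Most filters in use keep the linear update of the Kalman filter and differ in how they predict the mean and the variance. The extended Kalman and Local Linearization (LL) filters linearize the model [2, 3]. The linear minimum variance (LMV) filter uses the exact moments. Ensemble and cubature filters approximate those moments with finitely many trajectories [5, 11].

Jimenez [1] proposed refining the time discretization between observations, so that LL filters can handle observations distant in time. This removes the integration error but leaves the linearization error, because the drift is still linearized at the predicted mean. For $dx=(1-\cos x)dt+dw$ with $x(0)=0$, the order-1 LL prediction is $0$ for every stepsize, whereas $Ex(t)>0$. The convergence to the LMV filter stated in [1, Theorem 10] therefore fails in general. Two questions behind that work remain: how far apart may the observations be, and how much is gained by using exact moments?

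The available accuracy theorems assume continuous observation [4], or a fixed or small interval between observations [5, 6, 7]. Numerical studies show that linear updates deteriorate at long intervals, that variational and iterated updates last longer [8, 9], and that ensembles should be larger than the unstable dimension [10]. Data-rate theorems relate estimation to entropy, but they allow the encoder to be designed [12, 13]. None of these works locates the largest admissible interval for a given filter.

Here that interval is found for noises of size $\varepsilon\to0$. It has the form $\tau\log(1/\varepsilon)$, and the critical $\tau$ is governed by the lattice count
$$\nu(\tau)=\#\Big\{\alpha\in\mathbb N_0^u\setminus\{0\}:\ \sum_{i=1}^u\alpha_i(1-\tau\lambda_i)<1\Big\},\qquad 0<\tau<1/\lambda_1 .$$
This is the number of monomials in the unstable errors that grow above the noise before the next observation. It equals $u$ for $\tau\lambda_1\le1/2$ and tends to infinity as $\tau\lambda_1\to1$. A linear update needs one sensor component for each of these monomials. An ensemble needs one member for each, plus one.

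The table summarizes the results. It assumes a regular signal (Definition 4), almost any smooth sensor with $r\ge u$ components, initial errors of size $\varepsilon$, any fixed number of observations, and $\tau\lambda_1<1$.

| Filter | Error stays at the noise level iff | Case $u=1$ |
|---|---|---|
| LL | $\nu(\tau)=u$ | $\tau\lambda_1\le 1/2$ |
| LMV | $\nu(\tau)\le r$ | $\tau\lambda_1\le r/(r+1)$ |
| Ensemble of size $q$ | $\nu(\tau)\le\min(r,q-1)$ | $\tau\lambda_1\le1-1/\min(r+1,q)$ |
| Variational | always | $\tau\lambda_1<1$ |

Beyond the threshold, the error exceeds every positive power of $\varepsilon$ after a bounded number of observations. This is proved for the LMV filter when $u=1$, and for the LL filter under a separation condition on the signal. For linear sensors, the positive results hold unchanged, and the loss of noise-level accuracy by the LL and LMV filters is proved under a curvature condition.

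Several ingredients are borrowed. The value $1/2$ agrees with the classical rule that second-order terms must stay below the observation noise [2]. The expansion of Section 3 is a finite-time form of the parameterization method for invariant manifolds [14]. Genericity is understood as in [15], and the lattice estimate of Section 7 is classical [20].

Section 2 defines the filters and the assumptions, and Section 3 gives the polynomial form of the predictions. Sections 4 and 5 treat the LMV and LL filters. Section 6 treats two practical algorithms, and Section 7 compares these filters with the optimal one on toral automorphisms.

## 2. Notations and Preliminaries

Consider the state space model
$$dx=f(t,x)\,dt+\varepsilon G\,dw,\qquad x\in\mathbb R^d,\tag{1}$$
$$z_k=h(x(t_k))+\varepsilon e_k,\qquad z_k\in\mathbb R^r,\quad k=1,\dots,N.\tag{2}$$
Here $w$ is a Wiener process, the $e_k$ are independent standard Gaussian vectors, and $G$ is a constant matrix, possibly zero. The drift is continuous in $t$. Both $f$ and $h$ are smooth in $x$, with bounded derivatives of every positive order. The times and the noise level are related by
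$$t_k=kn,\qquad \varepsilon=e^{-n/\tau},$$
where $\tau>0$ and $N$ are fixed and the integer $n$ tends to infinity.

Write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le e^{o(n)}b$ with a nonrandom $o(n)$. Write $a\asymp b$ if $a\lesssim b\lesssim a$. A matrix is *well conditioned* if all its singular values are $\asymp1$. The letters $c,C$ denote positive constants independent of $n$, which may change from line to line.

### 2.1 The filters

All the filters start from $m_0=x(0)+\varepsilon e_0$ and $V_0=\varepsilon^2I$, where $e_0$ is an independent standard Gaussian vector in $\mathbb R^d$. At time $t_k$, a filter has a predicted state $X$ and a predicted observation $Z$. Their moments, computed given the past, are marked with a hat. The update is
$$K=\widehat{\operatorname{Cov}}(X,Z)\,\Gamma^{-1},\quad m_k=\hat EX+K(z_k-\hat EZ),\quad V_k=\widehat{\operatorname{Cov}}(X-KZ),\tag{3}$$
with $\Gamma=\widehat{\operatorname{Cov}}(Z)$. Thus $m_k$ is the affine regression of $X$ on $Z$, evaluated at $z_k$. Put $\|Y\|=(\hat E|Y|^2)^{1/2}$. Below, $w'$ and $e'$ are fresh copies of the noises.

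The moment equations of a nonlinear model are not closed, so the LMV filter requires a law from which to restart. The Gaussian law is used.

**Definition 1.** For the *LMV filter*, $X(t)$ solves (1) with noise $w'$ and $X(t_{k-1})\sim\mathcal N(m_{k-1},V_{k-1})$. The estimate between observations is $m(t)=\hat EX(t)$. The update uses $X=X(t_k)$ and $Z=h(X)+\varepsilon e'$. For the *ensemble filter* of size $q\ge2$, the law of $X$ is replaced by the empirical law of $q$ independent copies, drawn anew on each interval.

**Definition 2.** For the *LL filter*, $\dot m=f(t,m)$ with $m(t_{k-1})=m_{k-1}$, and
$$dY=\partial_xf(t,m(t))Y\,dt+\varepsilon G\,dw',\qquad Y(t_{k-1})\sim\mathcal N(0,V_{k-1}).\tag{4}$$
With $m^-=m(t_k-)$ and $H=\partial_xh(m^-)$, the update uses $X=m^-+Y(t_k)$ and $Z=h(m^-)+HY(t_k)+\varepsilon e'$.

These predictions are the limits of the order-$\beta$ LL predictions of [1] as the stepsize tends to zero. They coincide with those of the extended Kalman filter.

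**Definition 3.** A filter is *accurate* if, for all $N$ and $\eta>0$,
$$P\Big(\max_{k\le N}|m_k-x(t_k)|\le\varepsilon^{1-\eta}\Big)\to1 .$$
It *loses the state* if there is $N$ such that $P(\sup_{t\le t_N}|m(t)-x(t)|>\varepsilon^a)\to1$ for every $a>0$.

### 2.2 Regular signals

For a solution $\bar x$ of $\dot x=f(t,x)$, let $A(t)=\partial_xf(t,\bar x(t))$, and let $U(t,\rho)$ be the fundamental matrix of $\dot y=A(t)y$.

**Definition 4.** The signal is *regular with exponents* $\lambda_1\ge\dots\ge\lambda_u>0$ if the following holds for each $N$, with probability tending to one. The signal determines a solution $\bar x$, vectors $v_i(t)$ and covectors $v_i^*(t)$ on $[0,t_N]$ such that:

1. $|x(t)-\bar x(t)|\lesssim\varepsilon$;
2. $v_i^*v_j=\delta_{ij}$ and $|v_i|,|v_i^*|\lesssim1$;
3. $U(t,\rho)v_i(\rho)=e^{\lambda_i(t-\rho)}v_i(t)$ and $v_i^*(t)U(t,\rho)=e^{\lambda_i(t-\rho)}v_i^*(\rho)$;
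4. $|U(t,\rho)\Pi(\rho)|\lesssim1$ for $\rho\le t$, where $\Pi=I-\sum_iv_iv_i^*$.

Neutral directions are allowed. The $u\times d$ matrix with rows $v_i^*$ is denoted by $v^*$.

**Lemma 5.** *The signal is regular in each of the following cases.*

(a) *$G=0$, $f$ is autonomous, and $x(0)$ has a compactly supported ergodic invariant law $\mu$ with a positive Lyapunov exponent.*

(b) *$f$ is autonomous and has a hyperbolic attractor whose unstable bundle is a sum of continuous invariant line bundles. The signal is stationary, and its law converges weakly to an ergodic invariant measure $\mu$ on the attractor as $\varepsilon\to0$.*

(c) *$f(t,x)=Ax$, and $A$ has an eigenvalue with positive real part.*

**Proof.** (a) Take $\bar x=x$. Choose bases $v_i(0)$ of the Oseledets spaces with positive exponents, and dual covectors that vanish on the other spaces. Transport them by condition 3. By Oseledets' theorem in its tempered form [16], the quantities in conditions 2 and 4 are at most $C_\eta(x(0))e^{\eta t_N}$ for every $\eta>0$. Let $\eta$ decrease slowly with $n$.

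(b) Extend the signal to negative times. With probability tending to one, it is near the attractor at time $-Cn$ and is a $\tilde O(\varepsilon)$-pseudo-orbit on $[-Cn,t_N]$. The attraction is exponential, so for large $C$ it stays within $\tilde O(\varepsilon)$ of the attractor on $[0,t_N]$.

By Lipschitz shadowing [17], an orbit in the attractor follows the signal within $\tilde O(\varepsilon)$, after a time change with slopes $1+\tilde O(\varepsilon)$. Removing the time change costs a factor $Cn$, which gives condition 1. Hyperbolicity gives condition 4.

Let $\ell_i$ be the continuous expansion rate along the $i$-th line bundle, extended with compact support, and let $\lambda_i=\int\ell_i\,d\mu$. Conditions 2 and 3 follow once $\sup_{t\le t_N}|\int_0^t(\ell_i(x)-\lambda_i)|=o(n)$ in probability. By stationarity, the mean of this supremum is at most
$$\frac{t_N}{T}\,E\Big|\int_0^T(\ell_i(x)-\lambda_i)\Big|+CT .$$
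Divide by $n$, let $n\to\infty$, and then let $T\to\infty$ using the ergodic theorem.

(c) Let $\Pi_+$ be the unstable spectral projection of $A$. Take $\bar x(0)=x(0)+\varepsilon\int_0^{t_N}e^{-A\rho}\Pi_+G\,dw$, and choose the $v_i(0)$ in the real generalized eigenspaces. Jordan blocks contribute only powers of $n$. ∎

Case (a) requires no uniform hyperbolicity. The convergence assumed in (b) is stochastic stability; see [18].

Let $\operatorname{dist}$ denote distance modulo $\mathbb Z^d$. The signal is called *separated* if, for $j\ne k$,
$$\lim_{\rho\to0}\limsup_{n\to\infty}P\big(\operatorname{dist}(x(t_j),x(t_k))\le\rho\big)=0 .$$
This holds in case (a) when $\mu$ is mixing and has no atoms.

### 2.3 Generic sensors

For each ball $B$ with rational centre $x_B$ and rational radius below $1/2$, take a smooth function $\chi_B$ supported in $B$ and equal to one on its inner half. Let $\varphi_{B,\beta}$ be the $\mathbb Z^d$-periodic extension of $c_{B,\beta}\chi_B(x)(x-x_B)^\beta$. The constants $c_{B,\beta}>0$ are chosen so that these functions are summable in every $C^l$ norm. For an arbitrary sensor $h_0$, put
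$$h=h_0+\sum_{B,\beta}\theta_{B,\beta}\varphi_{B,\beta},$$
where the $\theta_{B,\beta}$ are uniform on $[-1,1]^r$ and independent of each other and of everything else. *Almost every sensor* means every $h_0$ and almost every $\theta$. The exceptional set may depend on $\tau$ and on the law of the signal. The same sensor is used at all times.

In Sections 3 to 6, the proofs are conditional on a signal satisfying Definition 4. They discard finitely many events of conditional probability at most $Cn^{-2}$. These bounds are summable, so for almost every $\theta$ the discarded probability tends to zero. In particular, all realized standard Gaussian vectors and simulated Wiener paths are assumed to be bounded by $n^2$.

**Lemma 6.** *Consider polynomials of bounded degree in a bounded number of variables.*

(a) *Suppose $Q$ has a coefficient of modulus $\gtrsim1$, and $Y$ has density $\lesssim1$ and satisfies $|Y|\lesssim1$. Then $|Q(Y)|\gtrsim1$ outside a discarded event.*

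(b) *Let $\zeta$ be Gaussian with mean $\lesssim1$ and well-conditioned variance. Let the nonconstant coefficients of $p=(p_1,\dots,p_l)$ form a well-conditioned matrix of rank $l$. Then $\operatorname{Cov}p(\zeta)$ is well conditioned. Outside a discarded event, so is the empirical variance of $q\ge l+1$ independent copies.*

**Proof.** For $R\ge1$, the Remez inequality [19] bounds the fraction of the cube $[-R,R]^{\dim}$ on which $|Q|\le\gamma$ by $C(\gamma/\|Q\|_{\rm coef})^{c}$. This proves (a).

In (b), standardizing $\zeta$ acts on polynomials modulo constants by a well-conditioned matrix. The standard Gaussian variance is a fixed positive definite form on that space, which gives the first claim.

For the second, remove the constant terms and put $p_0=1$. The determinant of $(p_i(\zeta_j))_{0\le i,j\le l}$ is a polynomial whose coefficients include the maximal minors of the coefficient matrix. By (a) it has modulus $\gtrsim1$, and the entries are $\lesssim1$. ∎

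## 3. Polynomial form of the predictions

Fix an interval between observations and shift it to $[0,n]$. Let $\delta\ge\varepsilon$ and $T\le n$, and assume that
$$\sigma_i:=\delta e^{\lambda_iT}\quad\text{satisfies}\quad\sigma_1\le\varepsilon^{c}.$$
Fix a degree $D\ge r+1$ with $\sigma_1^D\le\varepsilon$. Put $F(t,y)=f(t,\bar x+y)-f(t,\bar x)-A(t)y$, and define
$$\Psi_t(s)=\sum_{1\le|\alpha|\le D}b_\alpha(t)s^\alpha,\qquad s\in\mathbb R^u,$$
as follows. For the unit multi-index $1_i$, take $b_{1_i}=v_i$. For $|\alpha|\ge2$, let $F_\alpha(t)$ be the coefficient of $s^\alpha$ in $F(t,\Psi_t(s))$. It involves only coefficients of lower degree. Take $b_\alpha=0$ if $\alpha\cdot\lambda<\lambda_1$, and otherwise
$$b_\alpha(t)=\int_0^te^{-\alpha\cdot\lambda(t-\rho)}U(t,\rho)F_\alpha(\rho)\,d\rho .$$
Since $|U(t,\rho)|\lesssim e^{\lambda_1(t-\rho)}$, induction gives $|b_\alpha|\lesssim1$.

Let $M_\alpha\in\mathbb R^r$ be the coefficient of $s^\alpha$ in $h(\bar x(T)+\Psi_T(s))$. For a set $I$ of multi-indices, $B_I$ and $M_I$ denote the matrices with columns $b_\alpha(T)$ and $M_\alpha$, $\alpha\in I$. To an initial displacement $y$ and a path $w'$, associate
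$$s_i(t)=e^{\lambda_it}\Big(v_i^*(0)y+\varepsilon\int_0^ne^{-\lambda_i\rho}v_i^*(\rho)G\,dw'\Big).\tag{5}$$

**Lemma 7.** *Let $\sup|w'|\le n^2$. All quantities below are evaluated at time $T$.*

(a) *Let $X$ solve (1) with noise $w'$ and $X(0)=\bar x(0)+y$, where $|y|\lesssim\delta$. Then*
$$X=\bar x+\sum_\alpha b_\alpha s^\alpha+\tilde O(\delta),\qquad h(X)=h(\bar x)+\sum_\alpha M_\alpha s^\alpha+\tilde O(\delta).\tag{6}$$

(b) *Let $m(t)$ be such a solution without noise, with coordinates (5) denoted by $\mu$. Let $Y$ solve (4) with $|Y(0)|\lesssim\varepsilon$, and let $s'$ be given by (5) with $y=Y(0)$. Then*
$$Y=\partial\Psi(\mu)s'+\tilde O(\varepsilon).\tag{7}$$

*For Gaussian initial values whose means and standard deviations obey these bounds, the remainders satisfy the same estimates in root mean square.*

**Proof.** Integration by parts in (5) gives $|s_i(t)|\lesssim\delta e^{\lambda_it}$. By construction,
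$$\frac d{dt}\Psi_t(s(t))=A\Psi+F(t,\Psi)-\mathcal E(t,s(t)).\tag{8}$$
Here $\mathcal E$ consists of the terms $F_\alpha s^\alpha$ with $|\alpha|\ge2$ and $\alpha\cdot\lambda<\lambda_1$, and of a Taylor remainder of order $D+1$. As $\sigma_1^D\le\delta$, both parts are $\lesssim\delta^2e^{\lambda_1t}$.

The remainder $R=X-\bar x-\Psi$ satisfies
$$R(t)=R_0(t)+\int_0^tU(t,\rho)\big[F(\rho,\Psi+R)-F(\rho,\Psi)+\mathcal E\big]d\rho,$$
where
$$R_0(t)=U(t,0)\Pi y+\varepsilon\int_0^tU(t,\rho)\Pi G\,dw'-\varepsilon\sum_iv_i(t)\int_t^ne^{\lambda_i(t-\rho)}v_i^*G\,dw' .$$
The two integrands and their derivatives in $\rho$ are $\lesssim1$. Hence $|R_0|\lesssim\delta$.

As long as $|R|\le\sup|R_0|+\delta$, the bracket is at most $C(|\Psi|+|R|)|R|+|\mathcal E|\lesssim\delta^2e^{\lambda_1\rho}$. The integral is then $\lesssim\delta\sigma_1$, which is below $\delta/2$ for large $n$. By continuity, the bound on $R$ holds on all of $[0,T]$. Taylor's formula for $h$ completes (a).

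For (b), differentiate (8) in the direction $s'$. The remainder $R'=Y-\partial\Psi(\mu)s'$ satisfies an integral equation of the same form, with free term $\lesssim\varepsilon$ and bracket
$$(\partial_xf(m)-A)R'+\big(\partial_xf(m)-\partial_xf(\bar x+\Psi(\mu))\big)\partial\Psi(\mu)s'+\partial_s\mathcal E(t,\mu)s' .$$
While $|R'|\lesssim\varepsilon$, each term is $\lesssim\varepsilon\delta e^{\lambda_1t}$. The same continuity argument gives (7).

Finally, the Gaussian inputs exceed $n^2$ with probability at most $e^{-cn^2}$. By Gronwall's inequality, the remainders have fourth moments at most $e^{Cn}$. That event is therefore negligible in mean square. ∎

**Lemma 8.** *Given the signal, the array $(M_\alpha)_{1\le|\alpha|\le D}$ is $\lesssim1$ and has a density $\lesssim1$.*

**Proof.** From a fixed finite family, choose a ball $B$ whose inner half contains $\bar x(T)$ modulo $\mathbb Z^d$. The variables $\theta_{B,\beta}$ with $|\beta|\le D$ give the nonconstant Taylor coefficients of $h$ at that point a bounded density on a bounded set.

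The array is a linear function of those coefficients. Since $v^*\Psi(s)=s+\tilde O(|s|^2)$, this map has a formal inverse $\Theta$ with coefficients $\lesssim1$ up to degree $D$. Any prescribed polynomial $M(s)$ is produced by the Taylor polynomial of $M(\Theta(v^*(x-\bar x)))$. So the linear function has a right inverse of norm $\lesssim1$, which gives the density bound. ∎

By Lemmas 6 and 8, any prescribed minor of the array may be assumed to have modulus $\gtrsim1$.

**Lemma 9.** *Suppose that, at time $t_k$, the LL or LMV filter satisfies*
$$|m_k-\bar x|\lesssim\delta,\qquad |V_k|\lesssim\delta^2,\qquad |v_1^*(m_k-\bar x)|\gtrsim\delta,$$
*where $\delta=\varepsilon^p$ and $0<p\le\min(1,\tau\lambda_1)$. Then it loses the state by time $t_{k+1}$.*

**Proof.** For $0<a<p$, choose $T<n$ with $\delta e^{\lambda_1T}=\varepsilon^a$. By (6),
$$v_1^*(m(T)-\bar x(T))=e^{\lambda_1T}v_1^*(m_k-\bar x)+\tilde O(\varepsilon^{2a}+\delta).$$
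The first term has modulus $\gtrsim\varepsilon^a$ and dominates the others. Since $a$ is arbitrarily small, the claim follows. ∎

When $\tau\lambda_1\ge1$, the lemma already applies at $t_0$ with $p=1$, by Lemma 6(a) applied to $e_0$. From now on $T=n$.

## 4. Linear Minimum Variance filters

Say that $\mathcal H(\delta)$ holds at an observation time if
$$|m-\bar x|\lesssim\delta,\qquad |V|\lesssim\delta^2,\qquad v^*Vv^{*\top}\gtrsim\delta^2I .$$
At $t_0$, $\mathcal H(\varepsilon)$ holds. Under $\mathcal H(\delta)$, the vector $(s_i/\sigma_i)$ is Gaussian with mean $\lesssim1$ and well-conditioned variance. Note also that $z_k=h(\bar x(t_k))+\tilde O(\varepsilon)$.

For $\delta=\varepsilon$ one has $\sigma^\alpha=\varepsilon^{\sum\alpha_i(1-\tau\lambda_i)}$, so exactly $\nu(\tau)$ of the numbers $\sigma^\alpha$ exceed $\varepsilon$. The next two lemmas cover both the LMV filter and the ensemble filter.

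**Lemma 10.** *Let $\tau\lambda_1<1$ and $\nu(\tau)\le r$. For the ensemble filter, assume also $\nu(\tau)\le q-1$. Then $\mathcal H(\varepsilon)$ at $t_{k-1}$ implies $\mathcal H(\varepsilon)$ at $t_k$.*

**Proof.** Let $I=\{\alpha:\sigma^\alpha>\varepsilon\}$, which contains all the $1_i$, and let $S=(s^\alpha)_{\alpha\in I}$. By (6), in the norm $\|\cdot\|$,
$$X=\bar x+B_IS+\tilde O(\varepsilon),\qquad Z=h(\bar x)+M_IS+\tilde O(\varepsilon).$$
The matrix $M_I$ has at most $r$ columns and a maximal minor $\gtrsim1$. So there is $K_0$ with
$$K_0M_I=B_I,\qquad |K_0|\lesssim1.\tag{9}$$
Then $W=X-\bar x-K_0(Z-h(\bar x))$ satisfies $\|W\|\lesssim\varepsilon$. The gain in (3) minimizes the residual variance, so $|V_k|\lesssim\varepsilon^2$.

To bound the actual error, note that
$$m_k-\bar x=K_0(z_k-h(\bar x))+\hat EW+\widehat{\operatorname{Cov}}(W,Z)\Gamma^{-1}(z_k-\hat EZ).$$
The last term is at most $\|W\|\,|\Gamma^{-1/2}(z_k-\hat EZ)|$. Let $\operatorname{sd}$ denote standard deviation under $\hat E$. For every row vector $a$, Lemma 6(b) and $\Gamma\ge\varepsilon^2I$ give
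$$|a(z_k-\hat EZ)|\lesssim\max_{\alpha\in I}|aM_\alpha|\sigma^\alpha+\varepsilon|a|\lesssim\operatorname{sd}(aM_IS)+\varepsilon|a|\lesssim\operatorname{sd}(aZ).$$
Thus $|\Gamma^{-1/2}(z_k-\hat EZ)|\lesssim1$, and so $|m_k-\bar x|\lesssim\varepsilon$.

For the lower bound on the variance, let $\omega\in\mathbb R^u$ be a unit row vector and put $a=\omega v^*K$. The variance of $\omega v^*X-aZ$ is at least $\varepsilon^2|a|^2$. This suffices unless $|a|\le1$ and $|aM_{1_i}|\le1/(2\sqrt u)$ for all $i$. In that case, some $s_i$ has a coefficient of modulus at least $1/(2\sqrt u)$ in $\omega v^*X-aZ$. By Lemma 6(b), the standard deviation is then $\gtrsim\sigma_u$, since $\sigma_u\ge\varepsilon^{1-c}$ dominates the remainder. ∎

**Lemma 11.** *Assume $\mathcal H(\delta)$ at $t_{k-1}$ and $\sigma_1\le\varepsilon^c$. Let $\varsigma$ be the $(r+1)$-th largest of the numbers $\sigma^\alpha$, counted with multiplicity, and suppose that $\delta\le\varepsilon^c\varsigma$. For the ensemble filter, assume $q\ge r+1$. Let $\mu$ be the Gaussian mean of $s$, and put*
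$$\zeta_i=(s_i-\mu_i)/\sigma_i,\qquad \zeta^\circ_i=-\mu_i/\sigma_i .$$
*Then*
$$\bar x-m_k=\varsigma\big(P(\zeta^\circ)+\tilde O(\varepsilon^c)\big),\qquad V_k=\varsigma^2\big(\hat E\,P(\zeta)P(\zeta)^\top+\tilde O(\varepsilon^c)\big).\tag{10}$$
*Here $P$ is a vector polynomial with coefficients $\lesssim1$ that does not depend on $m_{k-1}$. Moreover, $v_1^*P$ has a nonconstant coefficient of modulus $\gtrsim1$.*

**Proof.** Let $J$ index the $r$ largest numbers $\sigma^\alpha$, with $1_1\in J$, and let $\beta$ index the next one. The square matrix $M_J$ is well conditioned.

Expand the polynomials in (6) around $\mu$. Their nonconstant coefficients become $b'_\alpha=b_\alpha+\tilde O(\sigma_1)$ and $M'_\alpha=M_\alpha+\tilde O(\sigma_1)$. After subtracting the constant terms from $X$ and $Z$, put
$$\tilde Z=\operatorname{diag}(\sigma^{-\alpha})_{\alpha\in J}\,(M'_J)^{-1}Z,\qquad \tilde X=\varsigma^{-1}\big(X-B'_J(M'_J)^{-1}Z\big).$$
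Then $\tilde Z=p(\zeta)+\tilde O(\varepsilon^c)$ and $\tilde X=g(\zeta)+\tilde O(\varepsilon^c)$, where
$$p_\alpha(\zeta)=\zeta^\alpha+\sum_{\gamma\notin J}(M_J^{-1}M_\gamma)_\alpha\frac{\sigma^\gamma}{\sigma^\alpha}\zeta^\gamma,\qquad g(\zeta)=\sum_{\gamma\notin J}(b_\gamma-B_JM_J^{-1}M_\gamma)\frac{\sigma^\gamma}{\varsigma}\zeta^\gamma .\tag{11}$$
All the ratios in (11) are at most one. The pair $(\bar x,z_k)$ satisfies (6) with $s=0$, so its transform satisfies the same relations at $\zeta=\zeta^\circ$.

The residual of the regression of $X$ on $Z$ is $\varsigma$ times that of $\tilde X$ on $\tilde Z$. By Lemma 6(b), $\widehat{\operatorname{Cov}}\,p(\zeta)$ is well conditioned. The coefficients of the latter regression are therefore within $\tilde O(\varepsilon^c)$ of those of $g(\zeta)$ on $p(\zeta)$. Let $P=g-a_0-\sum_{\alpha\in J}a_\alpha p_\alpha$ be the residual of that last regression. This proves (10). Neither (11) nor $\zeta$ involves $m_{k-1}$.

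Finally, put $c_\beta=v_1^*(b_\beta-B_JM_J^{-1}M_\beta)$. Up to sign, $c_\beta\det M_J$ is the determinant with columns $(v_1^*b_\alpha,M_\alpha)$, $\alpha\in J\cup\{\beta\}$. As a polynomial in the $M_\alpha$, it has the coefficient $\pm v_1^*b_{1_1}=\pm1$. Lemmas 6 and 8 give $|c_\beta|\gtrsim1$.

For $\alpha\in J$, the coefficient of $\zeta^\alpha$ in $P$ is $-a_\alpha$. By (11), $c_\beta$ is thus a combination, with weights $\lesssim1$, of the coefficients of $v_1^*P$ indexed by $J\cup\{\beta\}$. One of these has modulus $\gtrsim1$. ∎

**Theorem 12.** *Let the signal be regular and let $r\ge u$. For almost every sensor, the following hold.*

(a) *If $\tau\lambda_1<1$ and $\nu(\tau)\le r$, the LMV filter is accurate.*

(b) *If $\tau\lambda_1<1$ and $\nu(\tau)>r$, then $|m_1-x(t_1)|=\varepsilon^{p+o(1)}$ in probability. Here $p<1$ is the $(r+1)$-th smallest value of $\sum_i\alpha_i(1-\tau\lambda_i)$ over $\alpha\neq0$, counted with multiplicity.*

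(c) *If $u=1$ and $\tau\lambda_1>r/(r+1)$, the LMV filter loses the state.*

**Proof.** Part (a) follows from Lemma 10 by induction.

For (b), apply Lemma 11 on the first interval, with $\delta=\varepsilon$ and $\varsigma=\varepsilon^p$. Given the signal and the sensor, $P$ is fixed, and $\zeta^\circ$ equals $-v^*e_0$ plus a fixed vector $\lesssim1$. Lemma 6(a) gives $|v_1^*P(\zeta^\circ)|\gtrsim1$, and (10) gives the result.

For (c), put $\kappa=\tau\lambda_1$. By Lemma 9, only $\kappa<1$ needs proof. Define
$$p_0=1,\qquad p_k=(r+1)(p_{k-1}-\kappa).$$
The fixed point $\kappa(r+1)/r$ exceeds $1$. So the sequence decreases strictly, and there is a first index $k_*$ with $p_{k_*}\le\kappa$. Also $p_{k_*}>0$.

For $k\le k_*$, Lemma 11 applies successively with $\delta=\varepsilon^{p_{k-1}}$ and $\varsigma=\sigma_1^{r+1}=\varepsilon^{p_k}$. Together with Lemma 6(b), it gives $\mathcal H(\varepsilon^{p_k})$ at $t_k$.

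It remains to bound the actual errors from below. When $u=1$, (11) reduces to
$$p=(\zeta,\dots,\zeta^r)+\tilde O(\sigma_1),\qquad v_1^*g=c_\beta\zeta^{r+1}+\tilde O(\sigma_1).$$
Let $\vartheta^2=\operatorname{Var}\zeta$, and let $\mathrm{He}_{r+1}$ be the monic Hermite polynomial. Then
$$v_1^*P(\zeta)=c_\beta\vartheta^{r+1}\mathrm{He}_{r+1}(\zeta/\vartheta)+\tilde O(\sigma_1).$$

Let $\chi_0$ be the value of $\zeta^\circ/\vartheta$ on the first interval. For $k\ge1$, put $\chi_k=v_1^*(\bar x-m_k)/(v_1^*V_kv_1^{*\top})^{1/2}$. Since $p_k<1$, the noise in (5) is negligible on the next interval, where $\zeta^\circ/\vartheta=\chi_k+\tilde O(\varepsilon^c)$. By (10),
$$\chi_k=\pm\frac{\mathrm{He}_{r+1}(\chi_{k-1})}{\sqrt{(r+1)!}}+\tilde O(\varepsilon^c).$$
Hermite polynomials are even or odd. So, up to sign and an error $\tilde O(\varepsilon^c)$, $\chi_k$ is a fixed nonconstant polynomial in the Gaussian variable $\chi_0$. Lemma 6(a) gives $|\chi_{k_*}|\gtrsim1$, and Lemma 9 applies at $t_{k_*}$. ∎

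In case (b), one also has $|V_1|\asymp\varepsilon^{2p}$. When $x(0)\sim\mathcal N(m_0,V_0)$, the matrix $V_1$ is the least error variance among all affine functions of $z_1$. No other choice of gain can therefore restore the noise level in mean square.

## 5. Local Linearization filters

**Lemma 13.** *Let $r\ge u$. Suppose that, at $t_{k-1}$, the LL filter satisfies $|m-\bar x|\lesssim\delta$, with $\sigma_1\le\varepsilon^c$, and*
$$|V|\lesssim\varepsilon^2,\qquad v^*Vv^{*\top}\gtrsim\varepsilon^2I.\tag{12}$$
*Then (12) holds at $t_k$. Moreover, $|m_k-\bar x|\lesssim\sigma_1^2+\delta$ and $|v_1^*K|\gtrsim1$.*

**Proof.** Use the notation of Lemma 7(b), and put $\tilde B=\partial\Psi(\mu)=[v_1,\dots,v_u]+\tilde O(\sigma_1)$. The matrix $H\tilde B$ is within $\tilde O(\sigma_1)$ of $[M_{1_1},\dots,M_{1_u}]$, so it has a left inverse of norm $\lesssim1$. Hence some $K_0\lesssim1$ satisfies $K_0H\tilde B=\tilde B$. Comparing $K$ with $K_0$ and using (7),
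$$V_k=\widehat{\operatorname{Cov}}\big((I-KH)Y\big)+\varepsilon^2KK^\top\lesssim\varepsilon^2 .$$
It follows that $|K|\lesssim1$ and $\|(I-KH)\tilde Bs'\|\lesssim\varepsilon$.

By (12), the variables $s_i'/(\varepsilon e^{\lambda_in})$ have well-conditioned variance. So the $i$-th column of $(I-KH)\tilde B$ is $\lesssim e^{-\lambda_in}$. Consequently $v^*KH\tilde B=I+\tilde O(\varepsilon^c)$, and $v^*K$ is well conditioned. As $V_k\ge\varepsilon^2KK^\top$, this proves (12) at $t_k$.

By (6), $\bar x-m^-=-\tilde B\mu+\tilde O(\sigma_1^2+\delta)$. Taylor's formula for $h$ then gives
$$\bar x-m_k=-(I-KH)\tilde B\mu+\tilde O(\sigma_1^2+\delta).$$
The first term is $\lesssim\delta$, because $|\mu_i|\lesssim\delta e^{\lambda_in}$. ∎

**Theorem 14.** *Let the signal be regular and let $r\ge u$. For almost every sensor, the following hold.*

(a) *If $\tau\lambda_1\le1/2$, the LL filter is accurate.*

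(b) *If $1/2<\tau\lambda_1<1$, then $|m_1-x(t_1)|=\varepsilon^{2(1-\tau\lambda_1)+o(1)}$ in probability.*

(c) *If $\tau\lambda_1>1/2$ and the signal is separated, the LL filter loses the state.*

**Proof.** For (a), apply Lemma 13 with $\delta=\varepsilon$, noting that $\sigma_1^2\le\varepsilon$.

For the other parts, it suffices by Lemma 9 to consider $\kappa=\tau\lambda_1\in(1/2,1)$. Put $p_0=1$ and $p_k=2(p_{k-1}-\kappa)$. This sequence decreases to a first term in $(0,\kappa]$. The claim, up to that index, is
$$|m_k-\bar x|\lesssim\varepsilon^{p_k}\lesssim|v_1^*(m_k-\bar x)|.\tag{13}$$
It holds for $k=0$. Assume it for $k-1$, and take $\delta=\varepsilon^{p_{k-1}}$. Lemma 13 gives the upper bound. By (6), $|x(t_k)-m^-|\gtrsim\sigma_1$.

From a fixed finite family, choose a ball $B$ containing $x(t_k)$ in its inner quarter, modulo $\mathbb Z^d$. For $k=1$, the prediction does not depend on the sensor. For $k>1$, restrict to signals whose positions at the observation times are at mutual distance at least $\rho$, and use balls of radius below $\rho/4$. The earlier updates evaluate the sensor only near the earlier positions. So the prediction again does not depend on the coefficients $\theta_{B,\beta}$.

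Condition on everything except these coefficients with $|\beta|\le2$. They give the value, the Jacobian and the Hessian of $h$ at $m^-$ a bounded joint density. Fix the first two. Then $K$ is fixed, and the Hessian enters $v_1^*m_k$ only through
$$\tfrac12\,v_1^*K\,\partial_x^2h(m^-)\big[x(t_k)-m^-,\,x(t_k)-m^-\big].$$
This is a linear function of the Hessian with norm $\gtrsim\sigma_1^2=\varepsilon^{p_k}$. Integrating over the Hessian, as in Lemma 6(a), gives the lower bound in (13).

The case $k=1$ proves (b). For (c), apply Lemma 9 at the last index and let $\rho\to0$. ∎

For $r>u$, Theorems 12 and 14 show what exact moments provide: they keep the filter accurate throughout the range $u<\nu(\tau)\le r$, where the LL filter is not accurate.

For a linear sensor, failure requires some nonlinearity in the dynamics. Call the signal *curved on* $I$ if, on the first interval and with probability tending to one, $B_I$ is well conditioned with independent columns.

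**Theorem 15.** *Let the signal be regular, $u\le r\le d$ and $\tau\lambda_1<1$. For Lebesgue almost every $r\times d$ matrix $\mathbf C$, the sensor $h(x)=\mathbf Cx$ has the following properties.*

(a) *Theorems 12(a) and 14(a) hold.*

(b) *Theorem 12(b) holds if the signal is curved on the set $J\cup\{\beta\}$ of Lemma 11.*

(c) *Theorem 14(b) holds if the signal is curved on $\{1_1,\dots,1_u,\,2\cdot1_1\}$.*

**Proof.** Draw $\mathbf C$ uniformly from an arbitrary cube, in place of $\theta$. Now $M_\alpha=\mathbf Cb_\alpha$.

(a) In Lemmas 10 and 13, genericity was used only to construct $K_0$. Let $E$ have $r$ orthonormal columns whose span contains the columns of $B_I$, or the vectors $v_i$, respectively. By Lemma 6(a), $\mathbf CE$ is well conditioned. Then $K_0=E(\mathbf CE)^{-1}$ satisfies (9), and $\mathbf C[v_1,\dots,v_u]$ has the left inverse required in Lemma 13.

(b) In Lemma 11, only the density of $M_{J\cup\{\beta\}}$ was used. This density is $\lesssim1$ when $B_{J\cup\{\beta\}}$ is well conditioned.

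(c) The proof of Lemma 13 gives $\bar x-m_1=y'+\tilde O(\varepsilon)$, where
$$y'=(I-K\mathbf C)y,\qquad y=\sum_\alpha(|\alpha|-1)b_\alpha\mu^\alpha\lesssim\sigma_1^2 .$$
Choose a unit covector $\omega_0$ that annihilates the $v_i$ and satisfies $|\omega_0b_{2\cdot1_1}|\gtrsim1$. Lemma 6(a), applied to $e_0$, gives $|\omega_0y|\gtrsim\sigma_1^2$. There is a covector $\omega=\omega_0+\tilde O(\sigma_1)$ with $\omega\tilde B=0$. By (7), $\|\omega Y\|\lesssim\varepsilon$. Since $\mathbf Cy'=\varepsilon^2\Gamma^{-1}\mathbf Cy$,
$$|\omega(y-y')|\le\|\omega Y\|\,|\Gamma^{-1/2}\mathbf Cy|\lesssim(|y|\,|y'|)^{1/2}.$$
Hence $\sigma_1^2\lesssim|y'|+\sigma_1|y'|^{1/2}$, and so $|y'|\gtrsim\sigma_1^2$. ∎

## 6. Practical Algorithms

### 6.1 Size of the ensemble

**Theorem 16.** *Let the signal be regular, $r\ge u$ and $\tau\lambda_1<1$. For almost every sensor, the ensemble filter of size $q$ is accurate if and only if $\nu(\tau)\le\min(r,q-1)$. If this inequality fails, then $|m_1-x(t_1)|\ge\varepsilon^{1-c}$ with probability tending to one. For $r\le d$, the inequality is also sufficient for almost every linear sensor.*

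**Proof.** Sufficiency follows from Lemma 10 and the proof of Theorem 15(a). If $q\ge r+1$ and $\nu(\tau)>r$, the proof of Theorem 12(b) applies unchanged. There remains the case $q\le r$ and $\nu(\tau)\ge q$.

Consider the first interval. Let $X_1,\dots,X_q$ be the members, with coordinates $s^{(1)},\dots,s^{(q)}$. They are independent of the sensor. Formula (3) is equivalent to $m_1=\sum_jw_jX_j$, where $w$ minimizes
$$\mathcal J(w)=\Big|z_1-\sum_jw_jh(X_j)\Big|^2+q\varepsilon^2\sum_j(w_j-1/q)^2\quad\text{subject to}\quad\sum_jw_j=1 .$$

Put $S(w)=(\sum_jw_j(s^{(j)})^\alpha)_{1\le|\alpha|\le D}$. Let $\varsigma\ge\varepsilon^{1-c}$ be the $q$-th largest of the numbers $\sigma^\alpha$. On the $q$ largest indices, the square matrix $((s^{(j)})^\alpha/\sigma^\alpha)$ is well conditioned by Lemma 6(a). Thus $|S(w)|\gtrsim\varsigma|w|$.

Let $B$ and $M$ be the full coefficient matrices. On the constraint set, (6) gives
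$$\sum_jw_jX_j=\bar x+BS+\tilde O(\varepsilon^c|S|),\qquad \mathcal J^{1/2}=|MS|+\tilde O(\varepsilon^c|S|).$$
The image of the constraint set can be written as $S=\varpi(o+Ey)$, $y\in\mathbb R^{q-1}$, where $[o,E]$ has orthonormal columns and $\varpi\gtrsim\varsigma$.

By Lemma 8, $(Mo,ME)$ has density $\lesssim1$. In particular, $ME$ is well conditioned. Let $y_0=-(ME)^+Mo$ be the least squares solution. Comparing the minimizer $y$ with $y_0$ gives first $|y|\lesssim1$, and then $|ME(y-y_0)|^2\lesssim\varepsilon^c$. With $\ell=v_1^*B$, therefore,
$$v_1^*(m_1-\bar x)=\varpi\big(\ell o-\ell E(ME)^+Mo+\tilde O(\varepsilon^{c/2})\big).\tag{14}$$

For $w=(1,0,\dots,0)$, one has $|S(w)|\lesssim\sigma_1$ and $\ell S(w)=s_1^{(1)}+\tilde O(\sigma_1^2)$, which has modulus $\gtrsim\sigma_1$. Hence $|\ell o|+|\ell E|\gtrsim1$. For fixed $ME$, the leading term in (14) is thus an affine function of $Mo$ with a coefficient $\gtrsim1$. Integrating over $Mo$, as in Lemma 6(a), gives $|m_1-\bar x|\gtrsim\varsigma$. ∎

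So $r+1$ simulated paths per interval attain the threshold of the exact LMV filter. When $\nu(\tau)\le r$, the least size of an accurate ensemble is $\nu(\tau)+1$. The familiar size $u+1$ [5] suffices exactly when $\tau\lambda_1\le1/2$.

### 6.2 A nonlinear update

Let $\Phi_k$ be the noise-free flow from $t_{k-1}$ to $t_k$. The *variational filter* is a one-interval form of variational assimilation [8]. For each $k$, it performs two steps:

1. find a minimizer $y_k$ of $|z_k-h(\Phi_k(y))|^2+|y-m_{k-1}|^2$;
2. set $m_k=\Phi_k(y_k)$.

**Theorem 17.** *Let the signal be regular, $r\ge u$ and $\tau\lambda_1<1$. The variational filter is accurate for almost every sensor and, if $r\le d$, for almost every linear sensor.*

**Proof.** Suppose $|m_{k-1}-\bar x|\lesssim\varepsilon$. The cost at $y=\bar x(t_{k-1})$ is $\lesssim\varepsilon^2$. Hence $|y_k-\bar x(t_{k-1})|\lesssim\varepsilon$ and $|h(m_k)-h(\bar x(t_k))|\lesssim\varepsilon$.

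By (6), $m_k=\bar x+\Psi(s)+\tilde O(\varepsilon)$, with $|s|\lesssim\sigma_1$ and $\sum M_\alpha s^\alpha=\tilde O(\varepsilon)$. The linear part of this sum has a left inverse $\lesssim1$. So $|s|\lesssim\sigma_1|s|+\varepsilon$, which gives $|s|\lesssim\varepsilon$. ∎

## 7. Comparison with the optimal filter

Take $f(t,x)=Ax$ and $G=I$, with $x(0)$ uniform on $[0,1)^d$ and $h_0$ periodic. Assume that $A$ has real nonzero eigenvalues $\lambda_1,\dots,\lambda_d$. Assume also that $e^A$ is an integer matrix with determinant one and with characteristic polynomial irreducible over $\mathbb Q$.

At integer times and modulo $\mathbb Z^d$, the signal is a noisy hyperbolic automorphism of the torus. Its entropy without noise is $\Lambda=\lambda_1+\dots+\lambda_u$. The signal is regular by Lemma 5(c). It is separated, because $x(t_j)-x(t_k)$ is uniform on the torus for $j\neq k$.

Let $\xi_i$ be coordinates in an eigenbasis of $A$. For fixed $L\ge1$, define the box
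$$\mathcal B_\delta=\{|\xi_i|\le L\delta\max(1,e^{\lambda_in})\text{ for all }i\},$$
and cover it by a grid of cubes of side $\delta$ in these coordinates.

**Lemma 18.** *For $\rho\ge\delta$, at most $C\big((\rho/\delta)^u+e^{\Lambda n}\rho^d\big)$ of these cubes come within distance $\rho$ of $\mathbb Z^d$.*

**Proof.** Scale the forms $\xi_i$ so that they are Galois conjugates with algebraic integer coefficients. By irreducibility, $\prod_i\xi_i(j)$ is a nonzero integer for each $j\in\mathbb Z^d\setminus\{0\}$. A coordinate box of small enough volume therefore contains at most one lattice point. By subdivision, a box with sides $a_i$ contains at most $C(1+\prod a_i)$ of them.

Let $l_i=\delta\max(1,e^{\lambda_in})$. At most $C(1+\prod\max(l_i,\rho))$ lattice points lie within $C\rho$ of $\mathcal B_\delta$. Each is within $\rho$ of at most $C\prod(\min(l_i,\rho)/\delta)$ cubes. Multiplying the two bounds gives the claim. ∎

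**Theorem 19.** *For this model, let $u<r<d$. For almost every sensor and each $k\ge1$, the following hold.*

(a) *If $\tau<r/\Lambda$, some estimator $\hat x_k$ based on $m_0,z_1,\dots,z_k$ satisfies $\operatorname{dist}(\hat x_k,x(t_k))\le n^{2k+2}\varepsilon$ with probability tending to one.*

(b) *If $\tau>r/\Lambda$, every such estimator satisfies $P(\operatorname{dist}(\hat x_k,x(t_k))\le\varepsilon^a)\to0$ for all $a>0$.*

**Proof.** Finitely many of the functions $\varphi_{B,\beta}$ embed the torus. So, as a function of $\theta$,
$$h(x)-h(x')\ \text{ has density at most }\ C\operatorname{dist}(x,x')^{-r}.\tag{15}$$

(a) Start with $\hat x_0=m_0$. Suppose the error at $t_{k-1}$ is at most $\delta=n^{2k}\varepsilon$. For a suitable $L$, and outside a discarded event, $x=x(t_k)$ belongs to $e^{An}\hat x_{k-1}+\frac12\mathcal B_\delta$ modulo $\mathbb Z^d$. Let $\hat x_k$ minimize $|z_k-h(\cdot)|$ on that set.

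Then $\hat x_k-x\in\mathcal B_\delta$ modulo $\mathbb Z^d$. The centre $y$ of its cube satisfies $|h(x+y)-h(x)|\le C\delta$. By (15) and Lemma 18, the probability that some centre with $\operatorname{dist}(y,0)\ge n^2\delta/2$ satisfies this inequality is at most
$$C\sum_\rho\big((\rho/\delta)^u+e^{\Lambda n}\rho^d\big)(\delta/\rho)^r\le C\big(n^{-2}+e^{\Lambda n}\delta^r\big).$$
The sum runs over dyadic $\rho$ between $n^2\delta/2$ and a constant. Since $e^{\Lambda n}=\varepsilon^{-\tau\Lambda}$, the bound is summable in $n$. So the error at $t_k$ is at most $n^2\delta$, as required.

(b) It suffices to take $a<1$. Reveal $x(t_{k-1})$ to the estimator, and let $\pi$ be the conditional law of $x=x(t_k)$ given this state. It is Gaussian. In the coordinates $\xi_i$, its variance is comparable to $\operatorname{diag}(\varepsilon^2\max(1,e^{2\lambda_in}))$.

Let $x'$ be a conditionally independent draw from the posterior law given $z_k$. By Jensen's inequality,
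$$P\big(\operatorname{dist}(\hat x_k,x)\le\varepsilon^a\big)^2\le P\big(\operatorname{dist}(x,x')\le2\varepsilon^a\big).$$
As $h$ is bounded, the predictive density of $z_k$, evaluated at $z_k$, is at least $1/n$ except with probability $C/n$. Let $\phi$ be the density of $\mathcal N(0,2\varepsilon^2I)$. By Bayes' formula, the right side is at most
$$\frac Cn+n\,E\iint\mathbf 1\{\operatorname{dist}(x,x')\le2\varepsilon^a\}\,\phi(h(x)-h(x'))\,\pi(dx)\,\pi(dx').$$

By (15), the average of the factor $\phi$ over $\theta$ is at most $C\max(\varepsilon,\operatorname{dist}(x,x'))^{-r}$. Under $\pi\otimes\pi$, the difference $x-x'$ lies in $\mathcal B_{n\varepsilon}$ except with probability $e^{-cn^2}$, and each cube has mass $\lesssim e^{-\Lambda n}$. By Lemma 18, the average of the double integral is
$$\lesssim e^{-\Lambda n}\sum_{\rho}\big((\rho/\varepsilon)^u+e^{\Lambda n}\rho^d\big)\rho^{-r}\lesssim\varepsilon^{\tau\Lambda-r}+\varepsilon^{a(d-r)},$$
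where $\rho$ is dyadic between $n\varepsilon$ and $4\varepsilon^a$. This is exponentially small in $n$. So the second term tends to zero for almost every $\theta$. ∎

**Example.** Let $e^A$ be the companion matrix of $\xi^3-6\xi^2+5\xi-1$, whose roots are approximately $5.049$, $0.643$ and $0.308$. Then $d=3$ and $u=1$. With $r=2$ generic sensor components, the critical value of $\tau\lambda_1$ is $1/2$ for the LL filter, $2/3$ for the LMV filter and for ensembles with at least three members, and $2$ for the optimal filter.

## 8. Conclusions

For regular signals, small additive noise and generic sensors with $r\ge u$, the admissible time between observations was determined for the LL, LMV and ensemble filters. The results show that:

1. the LL filter reaches half of the predictability time $\lambda_1^{-1}\log(1/\varepsilon)$, even with exact integration and any number of sensor components;
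2. exact moments extend this range for as long as $\nu(\tau)\le r$;
3. exactly $\nu(\tau)+1$ simulated paths are needed to obtain that extension;
4. a nonlinear update covers every fixed fraction of the predictability time;
5. on the toral automorphisms of Section 7, the optimal filter goes further, up to the entropy bound $\tau=r/\Lambda$.

The theorems concern a fixed number of observations and filters started at the noise level. Infinite horizons, multiplicative noise, the case $r<u$, the point at which the LMV filter loses the state when $u\ge2$, and the optimal threshold for general nonlinear systems are not settled here.

## References

1. J.C. Jimenez, Approximate linear minimum variance filters for continuous-discrete state space models: convergence and practical algorithms, arXiv:1207.6023 (2012).
2. A.H. Jazwinski, *Stochastic Processes and Filtering Theory*, Academic Press, 1970.
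3. J.C. Jimenez, T. Ozaki, Local linearization filters for non-linear continuous-discrete state space models with multiplicative noise, *Int. J. Control* 76 (2003).
4. J. Picard, Efficiency of the extended Kalman filter for nonlinear systems with small noise, *SIAM J. Appl. Math.* 51 (1991).
5. C. González-Tokman, B.R. Hunt, Ensemble data assimilation for hyperbolic systems, *Physica D* 243 (2013).
6. D. Sanz-Alonso, A.M. Stuart, Long-time asymptotics of the filtering distribution for partially observed chaotic dynamical systems, *SIAM/ASA J. Uncertain. Quantif.* 3 (2015).
7. D. Sanz-Alonso, N. Waniorek, Long-time accuracy of ensemble Kalman filters for chaotic and machine-learned dynamical systems, arXiv:2412.14318 (2024).
8. C. Pires, R. Vautard, O. Talagrand, On extending the limits of variational assimilation in nonlinear chaotic systems, *Tellus A* 48 (1996).
9. P. Sakov, D.S. Oliver, L. Bertino, An iterative EnKF for strongly nonlinear systems, *Mon. Weather Rev.* 140 (2012).
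10. M. Bocquet, A. Carrassi, Four-dimensional ensemble variational data assimilation and the unstable subspace, *Tellus A* 69 (2017).
11. L. Snow, D. Waxman, M.E. Levine, Wiener space cubature for nonlinear Gaussian filtering, arXiv:2610.04041 (2026).
12. S. Tatikonda, S. Mitter, Control under communication constraints, *IEEE Trans. Automat. Control* 49 (2004).
13. C. Kawan, S. Yüksel, On optimal coding of non-linear dynamical systems, *IEEE Trans. Inform. Theory* 64 (2018).
14. X. Cabré, E. Fontich, R. de la Llave, The parameterization method for invariant manifolds I, *Indiana Univ. Math. J.* 52 (2003).
15. T. Sauer, J.A. Yorke, M. Casdagli, Embedology, *J. Stat. Phys.* 65 (1991).
16. L. Barreira, Ya. Pesin, *Nonuniform Hyperbolicity*, Cambridge University Press, 2007.
17. S.Yu. Pilyugin, *Shadowing in Dynamical Systems*, Lecture Notes in Math. 1706, Springer, 1999.
18. Yu. Kifer, *Random Perturbations of Dynamical Systems*, Birkhäuser, 1988.
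19. Yu.A. Brudnyi, M.I. Ganzburg, On an extremal problem for polynomials in $n$ variables, *Math. USSR Izv.* 7 (1973).
20. M.M. Skriganov, Constructions of uniform distributions in terms of geometry of numbers, *St. Petersburg Math. J.* 6 (1995).
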